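# The Best Local Rate of the Unified Gradient Flow Scheme with a Fixed Splitting Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Yang and Teo discretized a gradient flow for equality constrained optimization using a splitting parameter $\theta$ and step sizes $h_k$. For each fixed $\theta\in[0,1)$, we determine the best local R-linear factor that a step size sequence can guarantee. We assume independent constraint gradients, second order sufficiency, and a known interval with endpoint ratio $\kappa$ containing the spectrum of the linearization. For $0<\theta<1/2$ the factor is $\exp(-(c_\theta+o(1))\kappa^{-\gamma})$ as $\kappa\to\infty$, where $c_\theta$ is given by an explicit integral and $\gamma\in(0,1/2)$ solves $\cos\pi\gamma=(\theta/(1-\theta))^\gamma$. The optimal complexity therefore passes through a continuum of powers of $\kappa$ between Chebyshev's $\sqrt\kappa$ and Zolotarev's $\log\kappa$. Over any prescribed number of steps, the lower bound holds on one convex quadratic program, even for steps chosen with full knowledge of that program.

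## 1 Introduction

Gradient flow methods solve a constrained optimization problem by following an ordinary differential equation to a steady state. Building on Evtushenko and Zhadan [4], Wang, Yang and Teo [15] proposed such a flow and a family of discretizations indexed by $\theta\in[0,1]$. The member $\theta=0$ has since been studied as an orthogonal directions or landing method [7, 13]. The member $\theta=1$ is pseudo-transient continuation [8], which tends to Newton's method as the steps grow. For $\theta<1$, Theorem 3.1 of [15] asserts local linear convergence for small steps. Since the algorithm of [15] accepts any sequence of steps, it is natural to ask how far a good sequence can improve this result.

The answer is classical for two values of $\theta$. Let $\kappa$ be the ratio of the extreme eigenvalues of the linearized flow. For $\theta=0$, Chebyshev steps are optimal, and order $\sqrt\kappa$ steps are needed per digit of accuracy [17]. For $\theta=1/2$, the optimal steps solve the problem of Zolotarev that underlies the ADI method, and the order is $\log\kappa$ [1, 14]. For $0<\theta<1/2$ these results only place the complexity between $\log\kappa$ and $\sqrt\kappa$. In this range the scheme is not A-stable, and every zero of the rational error function is tied to a pole. The generalized Zolotarev problems of [9] have independent zeros and poles, and the optimal implicit methods of [16] use memory, so neither covers this case. We know of no earlier determination of the exponent for any $\theta\in(0,1/2)$.

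In this paper we show that the order is $\kappa^{\gamma}$, where $\gamma$ is the root of

$$\cos\pi\gamma=\Big(\frac{\theta}{1-\theta}\Big)^{\gamma},\qquad 0<\gamma<\tfrac12. \tag{1}$$

For example, it is $\kappa^{1/3}$ for $\theta=1/9$ and $\kappa^{1/4}$ for $\theta=1/5$. We first find, for every $\theta\in[0,1)$, the unique optimal set of $N$ steps for the linearized scheme. Its error lies between $\rho^N$ and $2\rho^N$ for a number $\rho=\rho(\theta,\kappa)$. We then bound $\rho$ for every $\kappa$ and find its asymptotics, including the constant. Finally, we give a step sequence that attains $\rho$ locally on nonlinear problems satisfying the assumptions of Section 2, and quadratic programs showing that no sequence can guarantee more.

## 2 The problem and the scheme

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{2}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^3$. Let $(x^*,u^*)$ be a stationary point of $L=f+u^\top g$. As in [15], we assume that the Jacobian $g_x(x^*)$ has rank $m$ and that $L_{xx}(x^*,u^*)$ is positive definite on its null space. For $\tau>0$ put

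$$F=Qf_x+\tau g_x^\top g,\qquad Q=I-g_x^\top(g_xg_x^\top)^{-1}g_x .$$

The flow of [15] is $\dot x=-F(x)$, and its discretization [15, (22)] is

$$x_{k+1}=x_k-h_k\,[I+\theta h_kF'(x_k)]^{-1}F(x_k),\qquad h_k>0. \tag{3}$$

Since $Qf_x=QL_x(\cdot,u^*)$, we have $H:=F'(x^*)=QL_{xx}+\tau g_x^\top g_x$, evaluated at $(x^*,u^*)$. This matrix is block triangular with respect to the null space of $g_x(x^*)$ and its orthogonal complement. Its eigenvalues are those of the reduced Hessian and those of $\tau g_xg_x^\top$, so they are real and positive.

After scaling $f$, $\tau$ and the steps, we may suppose that these eigenvalues lie in $\Sigma=[1,\kappa]$, where $\kappa>1$. We denote the class of all such problems by $\mathcal P_\kappa$.

Fix $\theta\in[0,1)$ and put $q=\theta/(1-\theta)$. We represent a step $h$ by its *node* $z=1/((1-\theta)h)$. The error $e_k=x_k-x^*$ satisfies

$$e_{k+1}=(zI+qH)^{-1}(zI-H)e_k+O(\|e_k\|^2), \tag{4}$$

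uniformly for nodes $z\in\Sigma$. This leads to the extremal problem

$$E_N=\inf_{\mathbf z\in(0,\infty)^N}\ \max_{\lambda\in\Sigma}|R_{\mathbf z}(\lambda)|,\qquad R_{\mathbf z}(\lambda)=\prod_{j=1}^N\frac{z_j-\lambda}{z_j+q\lambda}. \tag{5}$$

We have $\log|R_{\mathbf z}(\lambda)|=\sum_jK(\lambda/z_j)$, where

$$K(t)=\log|1-t|-\log(1+qt),\qquad K'(t)=\frac{1+q}{(t-1)(1+qt)} .$$

Thus $K$ decreases on $(0,1)$ and increases on $(1,\infty)$. In particular, moving a node to the nearest point of $\Sigma$ does not increase $|R_{\mathbf z}|$ anywhere on $\Sigma$.

**Remark 2.1.** For $\theta<1/2$, a constant step is stable at $\lambda=\kappa$ only if $z\ge(1-q)\kappa/2$. Its factor at $\lambda=1$ is then at least $1-2/((1-2\theta)\kappa)$. Constant steps therefore need at least order $\kappa$ iterations per digit.

## 3 Optimal step sizes

We use the Joukowski map

$$J(w)=\frac{\kappa+1}2-\frac{\kappa-1}4\Big(w+\frac1w\Big),\qquad w_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

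It maps the unit circle onto $\Sigma$ and $(0,w_0]$ increasingly onto $(-\infty,0]$, and

$$J(\zeta)-J(w)=\frac{\kappa-1}{4w}(1-w\zeta)(1-w/\zeta). \tag{6}$$

For $z\in\Sigma$ define $\alpha=\alpha(z)\in[0,w_0)$ by $J(\alpha)=-z/q$, with $\alpha=0$ if $q=0$. By (6) there is a continuous function $c(z)>0$ such that

$$z+qJ(\zeta)=c(z)(1-\alpha\zeta)(1-\alpha/\zeta). \tag{7}$$

Let $P_\alpha$ be the Poisson probability measure of the point $\alpha$ on the unit circle, and let $\omega_\alpha$ be its image under $J$. Recall that

$$\int\log|1-w\zeta|\,dP_\alpha(w)=\log|1-\alpha\zeta|,\qquad|\zeta|\le1. \tag{8}$$

The first lemma gives a distribution of nodes that damps all eigenvalues equally. For $\theta=0$ it is the arcsine law (cf. [11]). In general it is the balayage [12] onto $\Sigma$ of its own distribution of poles.

**Lemma 3.1** *There are a number $\delta>0$ and probability measures $\mu,\nu$ on $\Sigma$ such that*

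$$\int K(\lambda/z)\,d\mu(z)=-\delta\quad(\lambda\in\Sigma),\qquad\int K(\lambda/z)\,d\nu(\lambda)=-\delta\quad(z\in\Sigma). \tag{9}$$

*Moreover, $\nu$ is a mixture of measures $\omega_\beta$ with $\beta\in[0,w_0]$.*

PROOF. The map $\mu\mapsto\int\omega_{\alpha(z)}\,d\mu(z)$ is weakly continuous on the compact convex set of probability measures on $\Sigma$. By the Schauder–Tychonoff theorem it has a fixed point $\mu$. For $\lambda=J(\zeta)$ with $|\zeta|=1$, equations (6)–(8) give

$$\int\log|\lambda-y|\,d\omega_{\alpha(z)}(y)=\log(z+q\lambda)+\log\frac{\kappa-1}{4c(z)}.$$

Integrating against $\mu$ shows that $\int[\log|\lambda-z|-\log(z+q\lambda)]\,d\mu(z)$ is a finite constant $-\delta$ on $\Sigma$. Taking $\lambda=1$ gives $\delta>0$.

Let $\nu$ be the image of $\mu$ under $y\mapsto\kappa/y$. The second identity in (9) is then the first one evaluated at $\kappa/z$. The disc automorphism $\varphi(w)=(w_0-w)/(1-w_0w)$ preserves $[0,w_0]$ and carries $P_\alpha$ to $P_{\varphi(\alpha)}$. By (6) and $J(w_0)=0$, it satisfies $J(\varphi(w))=\kappa/J(w)$. Hence $\nu=\int\omega_{\varphi(\alpha(z))}\,d\mu(z)$. □

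We put $\rho=\rho(\theta,\kappa)=e^{-\delta}$.

The usual proof of optimality by counting zeros is not available for (5), because the poles move with the nodes. We use concavity instead, in the spirit of Fenton's method of sums of translates [6]. Equioscillation and uniqueness in problems of this type are known from [5, 6]. We need the following comparison at prescribed points.

**Lemma 3.2** *Let $0<\lambda_0<z_1<\lambda_1<\dots<z_N<\lambda_N$ and $0<y_1\le\dots\le y_N$, with $\mathbf y\ne\mathbf z$. Then $|R_{\mathbf y}(\lambda_i)|>|R_{\mathbf z}(\lambda_i)|$ for some $i$.*

PROOF. The function $\chi(v)=K(e^v)$ satisfies

$$v\chi'(v)>0,\qquad\chi''(v)=-\frac{e^v}{(e^v-1)^2}-\frac{qe^v}{(1+qe^v)^2}<0\qquad(v\ne0).$$

Put $d_j=\log(y_j/z_j)$, $D_0=0$ and $D_j=d_1+\dots+d_j$. Choose $i\in\{0,\dots,N\}$ minimizing $D_i$. Then $d_i\le0$ if $i\geq1$, and $d_{i+1}\ge0$ if $i<N$. So $y_j$ and $z_j$ are both below $\lambda_i$ for $j\le i$, and both above it for $j>i$.

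Let $p_j=\chi'(\log(\lambda_i/y_j))$ and $p_0=p_{N+1}=0$. The properties of $\chi$ give $p_j\le p_{j+1}$ for every $j\ne i$. By strict concavity on each half-line and summation by parts,

$$\log|R_{\mathbf z}(\lambda_i)|-\log|R_{\mathbf y}(\lambda_i)|<\sum_{j=1}^Np_jd_j=\sum_{j=0}^N(p_j-p_{j+1})(D_j-D_i)\le0.\qquad\square$$

For $\mathbf z\in\Sigma^N$ define

$$\psi_{\mathbf z}(\lambda)=2\sum_{j=1}^N\arctan\sqrt{\frac{(z_j+q\kappa)(\lambda-1)}{(z_j+q)(\kappa-\lambda)}} .$$

This function increases strictly from $0$ to $N\pi$ on $\Sigma$. For $i=1,\dots,N$, let $T_i(\mathbf z)$ be the point where it equals $(i-\frac12)\pi$.

**Theorem 3.1** *Let $0\le\theta<1$, $\kappa>1$ and $N\ge1$. The iterates of $T$ starting from $(1,\dots,1)$ converge to a point $\mathbf z^{(N)}$, which is, up to ordering, the unique minimizer in (5). Its error satisfies*

$$\rho^N\le\frac{2\rho^N}{1+w_0^{2N}}\le E_N\le2\rho^N. \tag{10}$$

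*There are also points $\lambda_0,\dots,\lambda_N\in\Sigma$ such that $\max_i|R_{\mathbf y}(\lambda_i)|\ge E_N$ for every $\mathbf y\in(0,\infty)^N$.*

PROOF. Since $\psi_{\mathbf z}$ is nonincreasing in each $z_j$, the continuous map $T:\Sigma^N\to\Sigma^N$ preserves the coordinatewise order. Its iterates from $(1,\dots,1)$ therefore increase to a fixed point $\mathbf z$, and $1<z_1<\dots<z_N<\kappa$.

We identify $R_{\mathbf z}$ with a multiple of a Chebyshev–Markov rational function (cf. [2]). Put $\alpha_j=\alpha(z_j)$ and

$$B(w)=\prod_{j=1}^N\frac{w-\alpha_j}{1-\alpha_jw}.$$

At $w=e^{i\phi}$, $0\le\phi<\pi$, the $j$th factor has argument $2\arctan\big(\frac{1+\alpha_j}{1-\alpha_j}\tan\frac\phi2\big)$. The identity

$$\frac{J(w)-1}{\kappa-J(w)}=-\Big(\frac{1-w}{1+w}\Big)^2,$$

used at $e^{i\phi}$ and at $\alpha_j$, then gives $B(e^{i\phi})=\exp\big(i\psi_{\mathbf z}(J(e^{i\phi}))\big)$. Furthermore,

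$$B(w)+\frac1{B(w)}=\frac{w^N\prod_j(1-\alpha_j/w)^2+w^{-N}\prod_j(1-\alpha_jw)^2}{\prod_j(1-\alpha_jw)(1-\alpha_j/w)}.$$

The numerator is invariant under $w\mapsto1/w$, so it is a polynomial of degree at most $N$ in $\lambda=J(w)$. It vanishes at $z_1,\dots,z_N$ because $T(\mathbf z)=\mathbf z$. By (7), the denominator is proportional to $\prod_j(z_j+q\lambda)$. Hence, with $E=R_{\mathbf z}(1)>0$,

$$R_{\mathbf z}(J(w))=\frac E2\Big(B(w)+\frac1{B(w)}\Big). \tag{11}$$

In particular $R_{\mathbf z}=E\cos\psi_{\mathbf z}$ on $\Sigma$. Define $\lambda_j$ by $\psi_{\mathbf z}(\lambda_j)=j\pi$ for $j=0,\dots,N$. Lemma 3.2 gives $E=E_N$, uniqueness, and the last assertion.

It remains to prove (10). On the unit circle, $|R_{\mathbf z}\circ J|=\frac12E_N|1+B^2|$. The rational function $1+B^2$ has no zeros in the open disc and no poles in the closed disc. Applying (8) to its factors gives

$$\int\log|R_{\mathbf z}|\,d\omega_\beta=\log\frac{E_N}2+\log\big(1+B(\beta)^2\big).$$

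For $\beta\in[0,w_0]$, the number $B(\beta)$ is real and $|B(\beta)|\le w_0^N$. On the other hand, $\int\log|R_{\mathbf z}|\,d\nu=-N\delta$ by (9). Averaging over the mixture that forms $\nu$ proves (10). □

**Remark 3.1.** By (10), $\rho=\lim E_N^{1/N}$, so $\delta$ does not depend on the choice of $\mu$. For $0<\varepsilon<1$, the least $N$ with $E_N\le\varepsilon$ satisfies

$$\delta^{-1}\log(1/\varepsilon)\le N\le\lceil\delta^{-1}\log(2/\varepsilon)\rceil .$$

At $\theta=1/2$, the upper bound in (10) is the bound on Zolotarev numbers in [1, Corollary 3.2].

## 4 Condition number considerations

In this section $0<\theta<1/2$, and $a=\log(1/q)>0$. The standard Mellin transforms of $\log|1-t|$ and $\log(1+t)$ give

$$s\int_0^\infty K(t)\,t^{-s-1}dt=S(s):=\pi\,\frac{\cos\pi s-q^s}{\sin\pi s},\qquad0<\operatorname{Re}s<1, \tag{12}$$

with absolute convergence. The function $\log\cos\pi s+as$ is strictly concave on $[0,1/2)$, vanishes at $0$ with slope $a$, and tends to $-\infty$ at $1/2$. Hence (1) has exactly one root $\gamma$. Moreover $S>0$ on $(0,\gamma)$, $S<0$ on $(\gamma,1)$, and $S'(\gamma)<0$.

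The equation $S(\gamma)=0$ explains the exponent. For a step of any size, logarithmic damping and amplification cancel exactly when integrated against $\lambda^{-\gamma-1}d\lambda$. Damping on $\Sigma$ must therefore be balanced by amplification beyond $\kappa$, which is at most $a$ per step.

**Theorem 4.1** *For $0<\theta<1/2$ and every $\kappa>1$,*

$$\frac{\gamma}{\kappa^\gamma-1+\gamma}\le\log\frac1{\rho(\theta,\kappa)}\le\frac{a}{\kappa^\gamma-1}. \tag{13}$$

PROOF. Put $\Phi(\lambda)=\int K(\lambda/z)\,d\mu(z)$ for $\lambda\ge0$. By (9), the monotonicity of $K$ and dominated convergence, $\Phi$ is continuous. It decreases from $0$ to $-\delta$ on $[0,1]$, equals $-\delta$ on $\Sigma$, and increases to $a$ on $[\kappa,\infty)$. Since $q<1$, the function $K$ is concave on $[0,1)$, and so $-\delta\lambda\le\Phi(\lambda)\le0$ on $[0,1]$.

Define

$$\hat\mu(s)=\int z^{-s}d\mu(z),\qquad A(s)=-\frac1\delta\int_0^1\lambda^{-s}\,d\Phi(\lambda),\qquad C(s)=\int_1^\infty t^{-s}\,d\Phi(\kappa t).$$

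The last two are transforms of positive measures of masses $1$ and $a+\delta$. For $0\le\sigma<1$, integration by parts gives $A(\sigma)=1-\frac\sigma\delta\int_0^1\Phi(\lambda)\lambda^{-\sigma-1}d\lambda$. Therefore

$$1\le A(\sigma)\le\frac1{1-\sigma},\qquad|C(s)|\le a+\delta\quad(\operatorname{Re}s\ge0). \tag{14}$$

By (12), Fubini's theorem and integration by parts,

$$S(s)\hat\mu(s)=s\int_0^\infty\Phi(\lambda)\lambda^{-s-1}d\lambda=\kappa^{-s}C(s)-\delta A(s) \tag{15}$$

for $0<\operatorname{Re}s<1$. Taking $s=\gamma$ yields

$$\delta\kappa^\gamma A(\gamma)=C(\gamma). \tag{16}$$

With (14) this gives $\delta\kappa^\gamma\le a+\delta$, which is the upper bound in (13).

For the lower bound, note that $\Phi(\kappa t)\ge K(t)$ for $t>1$, and $K(t)\le-t$ for $0<t<1$. Using $S(\gamma)=0$ again, we obtain

$$C(\gamma)=\delta+\gamma\int_1^\infty\Phi(\kappa t)t^{-\gamma-1}dt\ \ge\ \delta-\gamma\int_0^1K(t)t^{-\gamma-1}dt\ \ge\ \delta+\frac\gamma{1-\gamma}.$$

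Now (14) and (16) give $\delta\kappa^\gamma\ge(1-\gamma)\delta+\gamma$, as required. □

The next theorem identifies the constant. Its proof uses the Wiener–Hopf technique [10].

**Theorem 4.2** *For fixed $0<\theta<1/2$,*

$$\lim_{\kappa\to\infty}\kappa^\gamma\log\frac1{\rho(\theta,\kappa)}=c_\theta:=\frac1{\gamma|S'(\gamma)|}\exp\left(\frac2\pi\int_{-\infty}^\infty\log\Big|S\Big(\frac\gamma2(1+it)\Big)\Big|\frac{dt}{1+t^2}\right). \tag{17}$$

PROOF. By (16) it suffices to find the limits of $A(\gamma)$ and $C(\gamma)$.

*Step 1: factorization of $S$.* Let $\Omega$ be the strip $0<\operatorname{Re}s<\gamma$. Since $|\cos\pi(\sigma+it)|^2=\cos^2\pi\sigma+\sinh^2\pi t$, we have $|q^s|<|\cos\pi s|$ on $\Omega$. The same inequality holds on the line $\operatorname{Re}s=\gamma$, except at $s=\gamma$. Put

$$\ell(s)=\log\cot\pi s+\log\Big(1-\frac{q^s}{\cos\pi s}\Big)+\frac12\log s-\frac12\log(\gamma-s).$$

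All four arguments have positive real part on $\Omega$, and we take principal logarithms. As $\operatorname{Im}s\to\pm\infty$, $\cot\pi s\to\mp i$ exponentially fast. Hence $\ell(s)=O(1/|s|)$ there, uniformly in $\Omega$. Define

$$\ell_\pm(s)=\frac1{2\pi i}\int_{b-i\infty}^{b+i\infty}\frac{\ell(v)}{s-v}\,dv,\qquad0<b<\gamma,$$

where $b<\operatorname{Re}s$ for $\ell_+$ and $b>\operatorname{Re}s$ for $\ell_-$.

By Cauchy's formula these functions do not depend on $b$, they are holomorphic on $\operatorname{Re}s>0$ and $\operatorname{Re}s<\gamma$ respectively, and $\ell=\ell_+-\ell_-$ on $\Omega$. By the Cauchy–Schwarz inequality, $\ell_+$ is bounded on $\operatorname{Re}s\ge\gamma/2$ and $\ell_-$ on $\operatorname{Re}s\le\gamma/2$. The zero-free functions

$$S_+(s)=\pi(\gamma/s)^{1/2}e^{\ell_+(s)-\ell_-(0)},\qquad S_-(s)=(1-s/\gamma)^{-1/2}e^{\ell_-(s)-\ell_-(0)}$$

therefore have modulus comparable to $(1+|s|)^{-1/2}$ on these respective closed half-planes. They satisfy $S=S_+/S_-$ on $\Omega$ and $S_-(0)=1$.

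On the line $v=\gamma(1+it)/2$, we have $\operatorname{Re}\ell=\log|S/\pi|$, and $\operatorname{Im}\ell$ is odd in $t$. Using this line for both $\ell_+(\gamma)$ and $\ell_-(0)$ gives

$$S_+(\gamma)=\exp\left(\frac1\pi\int_{-\infty}^\infty\log\Big|S\Big(\frac\gamma2(1+it)\Big)\Big|\frac{dt}{1+t^2}\right). \tag{18}$$

*Step 2: passage to the limit.* Put $U(s)=\kappa^s\hat\mu(s)$ and $V(s)=\hat\mu(s)/\delta$. Since $\mu$ is supported in $\Sigma$, (14), (15) and the sign of $S(\sigma)$ give

$$|U(s)|\le U(\sigma)\le\frac{a+\delta}{S(\sigma)}\qquad(\operatorname{Re}s\le\sigma,\ \ 0<\sigma<\gamma),$$

$$|V(s)|\le V(\sigma)\le\frac1{(1-\sigma)|S(\sigma)|}\qquad(\operatorname{Re}s\ge\sigma,\ \ \gamma<\sigma<1).$$

Also $|A(s)|\le A(\sigma)$ for $\operatorname{Re}s\le\sigma<1$. By Montel's theorem, every sequence $\kappa\to\infty$ has a subsequence along which $A,C,U,V$ converge locally uniformly on $\operatorname{Re}s<1$, $\operatorname{Re}s>0$, $\operatorname{Re}s<\gamma$ and $\operatorname{Re}s>\gamma$, respectively.

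The limits $A_\infty,C_\infty,U_\infty,V_\infty$ are bounded on every closed half-plane inside their domains, and $A_\infty(0)=U_\infty(0)=1$. By (13), $\delta$ is comparable to $\kappa^{-\gamma}$, so (15) gives

$$SU_\infty=C_\infty\ \text{ on }\Omega,\qquad SV_\infty=-A_\infty\ \text{ on }\gamma<\operatorname{Re}s<1. \tag{19}$$

*Step 3: identification of the limits.* By (19), $U_\infty/S_-$ and $C_\infty/S_+$ agree on $\Omega$. They define an entire function of growth $O(|s|^{1/2})$. By Liouville's theorem it is constant, and its value at $0$ is $1$. Thus $C_\infty(\gamma)=S_+(\gamma)$.

Next consider

$$(\gamma-s)A_\infty S_-,\qquad(\gamma-s)A_\infty S_+/S,\qquad(s-\gamma)V_\infty S_+$$

on $\operatorname{Re}s<\gamma$, $0<\operatorname{Re}s<1$ and $\operatorname{Re}s>\gamma$, respectively. These functions agree on the overlaps. The only zero of $S$ on $\operatorname{Re}s=\gamma$ is the simple zero $\gamma$, so together they define an entire function.

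This function is $O(|s|^{1/2})$. To see this, use the first expression for $\operatorname{Re}s\le\gamma/2$ and the third for $\operatorname{Re}s\ge3/4$. In between, use the second and the fact that $|S|\to\pi$ as $|\operatorname{Im}s|\to\infty$. The function is therefore constant. Comparing its values at $0$ and $\gamma$ gives $A_\infty(\gamma)=\gamma|S'(\gamma)|/S_+(\gamma)$.

Along every such subsequence, (16) now gives $\delta\kappa^\gamma\to S_+(\gamma)^2/(\gamma|S'(\gamma)|)$. By (18) this is $c_\theta$. □

**Remark 4.1.** As a check, put $\theta=0$ formally in (17). Then $S(s)=\pi\cot\pi s$, $\gamma=1/2$, and $|S|=\pi$ on $\operatorname{Re}s=1/4$. The formula gives $c_0=2$, in agreement with the Chebyshev rate $\log(1/w_0)\sim2/\sqrt\kappa$.

**Remark 4.2.** The exponent decreases continuously from $1/2$ to $0$ as $\theta$ runs over $(0,1/2)$. As $\theta\uparrow1/2$, equation (1) gives $\gamma\sim8(\frac12-\theta)/\pi^2$ and $a/\gamma\to\pi^2/2$. Hence, by (13), $1/\delta$ is comparable to $(\kappa^\gamma-1)/\gamma$ with absolute constants for $1/5\le\theta<1/2$ and $\kappa\ge e$. In this range the complexity is $O(\log\kappa)$ per digit exactly when $\frac12-\theta=O(1/\log\kappa)$.

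**Remark 4.3.** The range $1/2<\theta<1$ follows by symmetry. With $z'=\kappa/z$ and $\lambda'=\kappa/\lambda$,

$$\frac{|z-\lambda|}{z+q\lambda}=\frac1q\cdot\frac{|z'-\lambda'|}{z'+\lambda'/q},\qquad\text{so}\qquad\rho(\theta,\kappa)=\frac{1-\theta}\theta\,\rho(1-\theta,\kappa).$$

Theorems 4.1 and 4.2 thus also determine how much can be gained over the factor $(1-\theta)/\theta$ of very large steps.

## 5 The algorithm

We return to the nonlinear problem (2), with any $\theta\in[0,1)$. The following method uses one bounded sequence of steps, depending only on $\theta$ and $\kappa$.

**Algorithm OGF.**

1. Choose $x_0$ and set $N=1$.
2. Compute the nodes $\mathbf z^{(N)}$ of Theorem 3.1.
3. Perform a cycle of $N$ iterations of (3) with the steps $1/((1-\theta)z_j^{(N)})$, $j=1,\dots,N$, in any order.
4. Increase $N$ by one and go to Step 2.

**Theorem 5.1** *For every problem in $\mathcal P_\kappa$ and every $x_0$ sufficiently close to $x^*$, Algorithm OGF is well defined and*

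$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(\theta,\kappa).$$

PROOF. Write $R_N=R_{\mathbf z^{(N)}}$. Since $H$ need not be diagonalizable, we first bound $R_N$ near $\Sigma$. For $|w|=t\in(w_0,1)$, each factor of $B(w)$ has modulus between $(t-w_0)/(1-w_0t)$ and $1$. By (10) and (11),

$$|R_N(J(w))|\le2\rho^N\Big(\frac{1-w_0t}{t-w_0}\Big)^N .$$

The image of this circle under $J$ is an ellipse enclosing $\Sigma$ and no pole of $R_N$. Cauchy's formula with $t$ close to $1$ shows that for each $\eta>\rho$ there is $M_\eta$ with $\|R_N(H)\|\le M_\eta\eta^N$ for all $N$.

Choose $M\ge2$ so that, for all nodes in $\Sigma$ and $\|e_k\|\le1/M$, the step (3) is defined, the matrix in (4) has norm at most $M$, the remainder is at most $M\|e_k\|^2$, and $\|e_{k+1}\|\le M\|e_k\|$.

Let $\varepsilon_N$ be the norm of the error at the start of cycle $N$, and suppose $M^N\varepsilon_N\le1$. Then the error after $j\le N$ steps of that cycle is at most $M^j\varepsilon_N$. Summing the propagated remainders gives

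$$\varepsilon_{N+1}\le M_\eta\eta^N\varepsilon_N+\sum_{j=0}^{N-1}M^{N+j}\varepsilon_N^2\le(M_\eta\eta^N+M^{2N}\varepsilon_N)\varepsilon_N.$$

Put $v_N=(M^2/\rho)^N\varepsilon_N$. Whenever $v_N\le1$, it follows that for every $\eta>\rho$,

$$\varepsilon_{N+1}\le(M_\eta+1)\eta^N\varepsilon_N,\qquad v_{N+1}\le\frac{M^2}\rho(M_\eta+1)\eta^Nv_N. \tag{20}$$

For one fixed $\eta\in(\rho,1)$, the partial products of the factors in the second inequality are bounded. Thus $v_N\le1$ for all $N$ if $\varepsilon_1$ is small enough.

The first inequality now shows that, for every $\eta>\rho$, all errors in cycle $N$ are at most $\eta^{N^2/2}e^{O(N)}$. Their indices are $k=N^2/2+O(N)$. Hence $\limsup\|e_k\|^{1/k}\le\eta$, and we let $\eta\downarrow\rho$. □

## 6 Worst-case test problems

For a list $\Lambda=(l_1,\dots,l_d)$ of points of $\Sigma$, consider the problem in $x=(\xi_1,\dots,\xi_{d+1})$:

$$\text{minimize }\ \frac12\sum_{i=1}^dl_i\xi_i^2\quad\text{subject to }\ \xi_{d+1}/\sqrt\tau=0. \tag{21}$$

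Here $x^*=0$ and $F(x)=\operatorname{diag}(l_1,\dots,l_d,1)x$, so the problem belongs to $\mathcal P_\kappa$. We start from $x_0=t(1,\dots,1,0)$, where $t\ne0$ may be arbitrarily small.

**Theorem 6.1** *Let $0\le\theta<1$ and $\kappa>1$, and apply (3) to (21).*

1. *For every sequence of positive steps there is a list with $d=1$ such that $\limsup_k\|x_k\|^{1/k}\ge\rho$.*
2. *For every $N$ there is a list with $d=N+1$ such that $\|x_N\|_\infty\ge E_N\|x_0\|_\infty$ for all choices of positive steps.*
3. *For every $N$ there is a finite list such that $\|x_k\|_2\ge\frac12\rho^k\|x_0\|_2$ for all $k\le N$ and all choices of positive steps.*

PROOF. If $\mathbf y$ consists of the first $k$ nodes, then the $i$th coordinate of $x_k$ is $tR_{\mathbf y}(l_i)$ for $i\le d$. By Section 2, it suffices to treat nodes in $\Sigma$. For these, (9) gives

$$\int\log|R_{\mathbf y}|\,d\nu=-k\delta. \tag{22}$$

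*Part 1.* The functions $k^{-1}\log|R_{\mathbf y}|$ are bounded above on $\Sigma$ by $\log\kappa$. By (22) and the reverse Fatou lemma, their upper limit has $\nu$-integral at least $-\delta$. It is therefore at least $-\delta$ at some point, which we take as $l_1$.

*Part 2.* Take the points $\lambda_0,\dots,\lambda_N$ of Theorem 3.1.

*Part 3.* By (22) and Jensen's inequality, $\int R_{\mathbf y}^2\,d\nu\ge\rho^{2k}$. The functions $R_{\mathbf y}^2$ with $\mathbf y\in\Sigma^k$ and $k\le N$ form a compact set in the uniform norm on $\Sigma$. The measure $\nu$ is a weak limit of uniform measures on finite lists, and the corresponding integrals converge uniformly on this compact set. Hence one list satisfies $d^{-1}\sum_iR_{\mathbf y}(l_i)^2\ge\rho^{2k}/4$ for all these $\mathbf y$. □

**Remark 6.1.** In Parts 2 and 3 the problem and the starting point are fixed before the steps are chosen. These bounds therefore cover line searches and all other adaptive rules. They remain valid if the splitting parameter varies in $[0,\theta]$ from step to step, because $|z-\lambda|/(z+q\lambda)$ is nonincreasing in $q$. Changing $\tau$ during the iteration has no effect, since all iterates are feasible.

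**Remark 6.2.** Algorithm GF of [15] adds a term of size $O(\|g(x_k)\|^2)$ to (3). This term vanishes in Theorem 6.1 and is absorbed by the remainder in (4), so both Theorems 5.1 and 6.1 apply to that algorithm. On quadratic objectives with $\theta>0$, the scheme is also the relaxed proximal point method with parameter $\theta h_k$ and relaxation factor $1/\theta$. Equation (1) thus gives its optimal exponent on strongly convex quadratics for every fixed relaxation factor above the classical limit $2$ (cf. [3]).

## 7 Conclusion

For each fixed $\theta<1$, we have determined how far the local linear convergence result of [15] can be improved by the choice of step sizes. The best R-linear factor on $\mathcal P_\kappa$ is $\rho(\theta,\kappa)$. One bounded sequence of steps attains it, and quadratic programs with a single linear constraint show that it cannot be lowered. For $0<\theta<1/2$ we have $\log(1/\rho)\sim c_\theta\kappa^{-\gamma}$, with $\gamma$ and $c_\theta$ given by (1) and (17). The attainment result is local and assumes exact arithmetic and a known spectral interval. We have not treated the barrier scheme of [15] for inequality constraints.
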